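\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{thrm}{Theorem}
\newtheorem{prpstn}{Proposition}
\newtheorem{rmrk}{Remark}

\newcommand{\dt}{\partial_t}
\newcommand{\ds}{\partial_s}
\newcommand{\dx}{\partial_x}
\newcommand{\dxi}{\partial_\xi}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tld}[1]{\widetilde{#1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}

\begin{document}
\title{The Back and Forth Nudging algorithm for conservation laws: global convergence from partial observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
English:\\
We study the back and forth nudging algorithm for periodic nonlinear transport equations, when only a part of the domain is observed and the iterates may form shocks. Consider a scalar conservation law with a $C^2$ flux, in any dimension, and data coming from a shock-free solution. We prove that for every bounded nonnegative gain and every bounded first guess, the iteration converges to a shock-free solution that fits the data. The convergence is geometric if the gain is lower semicontinuous and the true characteristics are uniformly observed. Under the same hypotheses, the trajectory error caused by true shocks, or by a small viscosity in the diffusive version of the algorithm, is determined up to a constant factor. The exact worst-case rate is found for continuous gains and Lipschitz solutions of genuinely nonlinear equations, such as Burgers' equation. Global geometric convergence also holds for one-dimensional isentropic gas dynamics with $\gamma=3$, if the true flow is smooth, has no vacuum, and all its characteristics are observed.\\

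French:\\
Nous \'etudions le nudging direct et r\'etrograde pour des \'equations de transport non lin\'eaires p\'eriodiques, partiellement observ\'ees, les it\'er\'es pouvant former des chocs. Pour une loi de conservation scalaire \`a flux $C^2$ et des donn\'ees issues d'une solution sans choc, l'algorithme converge, pour tout gain positif born\'e et toute \'ebauche born\'ee, vers une solution sans choc compatible avec les donn\'ees. La convergence est g\'eom\'etrique si le gain est semi-continu inf\'erieurement et si les vraies caract\'eristiques sont uniform\'ement observ\'ees. Nous encadrons alors l'erreur sur la trajectoire due aux chocs de la vraie solution ou, pour la version diffusive, \`a une faible viscosit\'e. Le taux exact dans le pire cas est obtenu pour un gain continu, une solution lipschitzienne et un flux vraiment non lin\'eaire. La convergence g\'eom\'etrique globale vaut aussi pour la dynamique des gaz isentropique unidimensionnelle avec $\gamma=3$, si l'\'ecoulement est r\'egulier, sans vide, et si toutes ses caract\'eristiques sont observ\'ees.
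\end{abstract}

\section{Introduction and main results}
\label{sec:intro}

A data assimilation method estimates the trajectory of a system from a model and from incomplete measurements. Variational methods minimize a misfit \cite{LT}, Kalman filters propagate error statistics \cite{Kal}, and nudging relaxes the model towards the measurements \cite{HA}. The first family needs an adjoint model and the second needs large covariance matrices. When the model is nonlinear, neither is guaranteed to succeed from a poor first guess.

The Back and Forth Nudging (BFN) algorithm of Auroux and Blum \cite{AB05,AB08} needs only the model. It runs the nudged equation forward over a fixed time window, then backward, and repeats. Its linear theory is well developed. For skew-adjoint generators, exact observability gives geometric convergence \cite{RTW}, and without observability the observable part of the state is recovered \cite{Hai}. Further linear results are in \cite{BASG}, and wave equations with a small Lipschitz nonlinearity are treated in \cite{Fri}.

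Much less is known when the transport itself is nonlinear. The closest work is that of Auroux and Nodet \cite{AN}, who analyse one BFN step for the inviscid Burgers equation. With partial observations, they deduce convergence provided that the gain is large, that no iterate forms a shock, and that an observability condition holds again at every step. The last two hypotheses bear on the unknown iterates. The theorem of \cite{AABC} on a quasi-geostrophic model uses observations at every point. Farhat, Titi and Victor \cite{FTV} recently criticized the reliance of the theory on such complete observations, and showed that BFN can fail when finitely many Fourier modes are observed. Two neighbouring subjects are the forward kinetic observers of \cite{BMPS} and the identification of initial data from a final profile \cite{CP}.

Our purpose is to prove convergence of the whole iteration from observations on a subdomain, with no hypothesis on the iterates, no threshold on the gain, and no smallness of the initial error. We do not try to prevent shocks in the iterates: the energy they dissipate is part of the proof.

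Sections \ref{sec:nonvisc} to \ref{sec:rate} concern the model $\dt u+\dv f(u)=0$ and the iteration
\begin{equation}
\label{eq:bfn}
\begin{array}{rl}
(F) & \left\{\begin{array}{rcl}
\dt u_n+\dv f(u_n)-\nu\Delta u_n&=&-K(u_n-y)\\
u_n(0)&=&\tld u_{n-1}(0)
\end{array}\right.\medskip\\
(B) & \left\{\begin{array}{rcl}
\dt \tld u_n+\dv f(\tld u_n)+\nu\Delta \tld u_n&=&K'(\tld u_n-y)\\
\tld u_n(T)&=&u_n(T)
\end{array}\right.
\end{array}
\end{equation}
started from a first guess $u_0(0)=u^0\in L^\infty(\Omega)$. Our conventions are these:
\begin{itemize}
\item $t\in[0,T]$, $\Omega=\RR^d/\mathbb Z^d$, $f\in C^2(\RR;\RR^d)$ and $a=f'$;
\item $K(t,x)\ge0$ is a bounded Borel function, and $K'=\kappa K$ with a constant $\kappa\ge0$;
\item $u_{obs}$ is the true trajectory, and $y$ denotes the data, which are only used on $\{K>0\}$;
\item $R$ is a number such that $|u^0|\le R$, $|y|\le R$ and $\|u_{obs}\|_\infty<R$;
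\item for $\nu=0$, we take the entropy solution of $(F)$, and the entropy solution of $(B)$ in the time $T-t$; for $\nu>0$, (\ref{eq:bfn}) is the diffusive BFN of \cite{ABN};
\item $\|\cdot\|$ is the norm of $L^1(\Omega)$, and $\CC=C([0,T];L^1(\Omega))$.
\end{itemize}
A bounded entropy solution $z$ of the model is called \emph{shock-free} if $\|z(T)\|_{L^2}=\|z(0)\|_{L^2}$. Lipschitz solutions are shock-free. We say that BFN \emph{recovers} $u_{obs}$ if both $u_n$ and $\tld u_n$ tend to $u_{obs}$ in $\CC$.

In section \ref{sec:nonvisc} we take $\nu=0$ and make no assumption on the observed set.

\begin{thrm}
\label{thm:conv}
Let $\nu=0$.
\begin{enumerate}
\item Assume that some shock-free solution equals $y$ a.e.\ on $\{K>0\}$. Then, for every $u^0\in L^\infty(\Omega)$, the sequences $u_n$ and $\tld u_n$ converge in $\CC$ to a common limit $z$. This limit is a shock-free solution of the model, and $z=y$ a.e.\ on $\{K>0\}$.
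\item Let $y=u_{obs}$ be any bounded entropy solution. BFN recovers $u_{obs}$ from every first guess if and only if $u_{obs}$ is shock-free and no other shock-free solution equals it a.e.\ on $\{K>0\}$.
\end{enumerate}
\end{thrm}

Within the class of shock-free solutions, BFN therefore succeeds whenever any method can. To make the condition geometric, we introduce the gain accumulated along a straight line during one step:
\begin{equation}
\label{eq:chi}
\chi(x,\xi)=\int_0^T(K+K')(t,x+ta(\xi))\,dt,\qquad
\chi_{obs}(x)=\chi(x,u_{obs}(0,x)).
\end{equation}
In the remaining statements $K$ is lower semicontinuous (l.s.c.), for instance a multiple of the indicator of an open set. Then $\chi$ is l.s.c., and $\chi_{obs}(x)>0$ means that the true characteristic issued from $x$ meets $\{K>0\}$.

The flux is \emph{genuinely nonlinear} if for each bounded interval $I$ there are $C,\alpha>0$ such that $|\{\xi\in I:|\zeta_0+\zeta\cdot a(\xi)|<r\}|\le Cr^\alpha$ for all $r>0$ and all unit vectors $(\zeta_0,\zeta)\in\RR^{1+d}$. Burgers' flux has this property.

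\begin{prpstn}
\label{prp:geom}
Let $\nu=0$, let $K$ be l.s.c., and let $y=u_{obs}$ be shock-free.
\begin{enumerate}
\item For every first guess, the limit satisfies $z(0)=u_{obs}(0)$ a.e.\ on $\{\chi_{obs}>0\}$.
\item If $f$ is genuinely nonlinear and $u_{obs}$ is Lipschitz, BFN recovers $u_{obs}$ from every first guess if and only if $\{\chi_{obs}>0\}$ is dense in $\Omega$.
\end{enumerate}
\end{prpstn}

In section \ref{sec:visc} we obtain a rate, and allow for viscosity, noise and true shocks. The \emph{observability condition} is:
\begin{equation}
\label{eq:O}
\chi>0\ \text{ on a compact set $\Gamma$ containing $(x,u_{obs}(0,x))$ for a.e.\ $x$.}
\end{equation}
If $u_{obs}(0)$ is continuous, it simply says that $\chi_{obs}>0$ everywhere. Let $v^F$ solve $(F)$ with $K=0$ and $v^F(0)=u_{obs}(0)$, and let $v^B$ solve $(B)$ with $K'=0$ and $v^B(T)=u_{obs}(T)$. We define the error, the reversibility defect and the noise by
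\begin{gather*}
E_n=\|u_n-u_{obs}\|_\CC+\|\tld u_n-u_{obs}\|_\CC,\\
\delta=\|v^F-u_{obs}\|_\CC+\|v^B-u_{obs}\|_\CC,\qquad
\varepsilon=\int_0^T\|K(y-u_{obs})\|\,dt .
\end{gather*}

\begin{thrm}
\label{thm:exp}
Let $K$ be l.s.c.\ and let $u_{obs}\in\CC$ be a bounded function satisfying (\ref{eq:O}). There are $\theta\in(0,1)$, $\nu_0>0$ and $C$, depending only on $f,K,\kappa,T,R,\Gamma$, such that for all $\nu\in[0,\nu_0]$, all $u^0$ and $y$ bounded by $R$, and all $n$,
\begin{equation}
\label{eq:main}
C^{-1}\delta-\varepsilon\ \le\ E_n\ \le\ C\theta^n\|u^0-u_{obs}(0)\|+C(\delta+\varepsilon).
\end{equation}
In particular, if $\nu=0$ and $y=u_{obs}$ is shock-free, then $\delta=\varepsilon=0$ and BFN recovers $u_{obs}$ geometrically from every bounded first guess.
\end{thrm}

With exact data the limiting error is thus comparable to $\delta$, which is estimated as follows.

\begin{prpstn}
\label{prp:delta}
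\begin{enumerate}
\item If $u_{obs}$ is a $C^2$ solution of $\dt u+\dv f(u)=\nu_*\Delta u$ with $\nu_*\ge0$, then $\delta\le2\max(\nu,\nu_*)\int_0^T\|\Delta u_{obs}\|\,dt$.
\item If $\nu=0$ and $u_{obs}$ is a BV entropy solution, with jump set $J\subset(0,T)\times\Omega$ and jump $[u_{obs}]$, then
$$
\frac{\|u_{obs}(0)\|_{L^2}^2-\|u_{obs}(T)\|_{L^2}^2}{2R}\le\delta\le\frac14\max_{[-R,R]}|f''|\int_J[u_{obs}]^2\,d\mathcal H^d .
$$
\end{enumerate}
\end{prpstn}

Section \ref{sec:rate} identifies the rate. Let
$$
r_n=\sup\Big\{\frac{\|u_n(0)-u_{obs}(0)\|}{\|u^0-u_{obs}(0)\|}\ :\ |u^0|\le R,\ u^0\ne u_{obs}(0)\Big\}.
$$

\begin{thrm}
\label{thm:rate}
Let $\nu=0$, let $K$ be l.s.c., let $y=u_{obs}$ be a Lipschitz solution on $[0,T]\times\Omega$, and set $m=\min\chi_{obs}$.
\begin{enumerate}
\item For all $n$, $\ \exp(-n\operatorname{ess\,inf}\chi_{obs})\le r_n\le1$.
\item If $f$ is genuinely nonlinear and $m>0$, then $u_n$ and $\tld u_n$ tend to $u_{obs}$ in $L^\infty((0,T)\times\Omega)$, and $\limsup r_n^{1/n}\le e^{-m}$.
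\end{enumerate}
\end{thrm}

\begin{rmrk}
Suppose that $\chi_{obs}$ is continuous, as it is when $K$ is continuous. If (\ref{eq:O}) fails, then $r_n=1$ for all $n$, so the condition cannot be weakened. For a genuinely nonlinear flux we get $r_n^{1/n}\to e^{-m}$. This is the factor computed in \cite{AN} for \emph{linear} transport. The loss $\exp(T\|\dx u_{obs}\|_\infty)$ that appears there for Burgers' equation, and that calls for a large gain, does not accumulate.
\end{rmrk}

In section \ref{sec:gas} we turn to a system, for which there is neither an $L^1$ contraction nor a comparison principle. We take $d=1$ and isentropic gas dynamics with $\gamma=3$, that is $\bu=(\rho,q)$ and $\mathbf f(\bu)=(q,\,q^2/\rho+\rho^3/3)$:
\begin{equation}
\label{eq:gas}
\begin{array}{rll}
(F)& \dt\bu_n+\dx\mathbf f(\bu_n)=-K(\bu_n-\bu_{obs}),&\bu_n(0)=\tld\bu_{n-1}(0),\smallskip\\
(B)& \dt\tld\bu_n+\dx\mathbf f(\tld\bu_n)=K'(\tld\bu_n-\bu_{obs}),&\tld\bu_n(T)=\bu_n(T).
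\end{array}
\end{equation}
The characteristic speeds are $q/\rho\pm\rho$. Those of $\bu_{obs}$ are denoted by $v_\pm$, and $\chi$ is defined with $a(\xi)=\xi$.

\begin{thrm}
\label{thm:gas}
Let $K$ be l.s.c., and let $\bu_{obs}$ be a $C^2$ solution on $[0,T]\times\Omega$ with $\rho_{obs}>0$. Assume that $\chi(x,v_\pm(0,x))>0$ for every $x$ and both signs. Take any first guess with $\rho\ge0$ and bounded speeds ($q=0$ where $\rho=0$).
\begin{enumerate}
\item The iteration (\ref{eq:gas}) can be continued for all $n$ with entropy solutions, in the sense of (\ref{eq:gasent}) below.
\item Every such sequence satisfies
$$
\sup_{t\in[0,T]}\big(\|(\bu_n-\bu_{obs})(t)\|_{L^2}+\|(\tld\bu_n-\bu_{obs})(t)\|_{L^2}\big)\le C\theta^n ,
$$
where $C$ and $\theta<1$ depend on the first guess only through a bound on its speeds.
\end{enumerate}
\end{thrm}

The proofs use the kinetic formulations of Lions, Perthame and Tadmor \cite{LPTa,LPTb}. A large error travels along wrong characteristics and may avoid the observed set. However, the layer of it that is adjacent to the graph of $u_{obs}$ follows almost true characteristics, and carries a fixed fraction of the mass. Shocks can move mass between layers only by dissipating energy. We express this by an entropy that decreases strictly over one BFN step. It is a large multiple of a natural entropy plus a corrector, a device borrowed from hypocoercivity \cite{Vil}. Section \ref{sec:concl} discusses what remains open.

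\section{Non viscous conservation laws}
\label{sec:nonvisc}

\subsection{The iteration as a single evolution equation}

This subsection holds for all $\nu\ge0$. Let $\tau$ be the $2T$-periodic function equal to $\min(s,2T-s)$ on $[0,2T]$, and let $\sigma=\tau'=\pm1$. Set $Y(s)=y(\tau(s))$. Set $k(s)=K(\tau(s))$ where $\sigma=1$, and $k(s)=K'(\tau(s))$ where $\sigma=-1$. The function defined by $U(2nT+t)=u_n(t)$ and $U(2nT+2T-t)=\tld u_n(t)$ solves, for $s>0$,
\begin{equation}
\label{eq:U}
\ds U+\sigma\dv f(U)=\nu\Delta U+g
\end{equation}
with $g=-k(U-Y)$.

We use the classical theory of (\ref{eq:U}) on each interval where $\sigma$ is constant \cite{Kru,LPTa,Per}. For a bounded initial state and a bounded source $g$ there is a unique entropy solution, bounded on bounded time intervals and continuous with values in $L^1$. Two solutions $U,\hat U$ with sources $g,\hat g$ satisfy
\begin{equation}
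\label{eq:kato}
(\ds-\nu\Delta)(U-\hat U)_++\sigma\dv\big[\one_{U>\hat U}(f(U)-f(\hat U))\big]\le\vartheta\,(g-\hat g)
\end{equation}
for some function $\one_{U>\hat U}\le\vartheta\le\one_{U\ge\hat U}$. If $|U|\le R$, there is a measure $\mu_U\ge0$ in the variables $(s,x,\xi)$, supported in $|\xi|\le R$, such that
\begin{multline}
\label{eq:kin}
\Big[\int_\Omega\int_{-R}^{U}\phi\,d\xi\,dx\Big]_{s_0}^{s_1}
=\int_{s_0}^{s_1}\!\!\int_\Omega\int_{-R}^{U}(\ds\phi+\sigma a(\xi)\cdot\nabla\phi+\nu\Delta\phi)\,d\xi\,dx\,ds\\
+\int_{s_0}^{s_1}\!\!\int_\Omega g\,\phi(s,x,U)\,dx\,ds-\int_{\{s_0<s<s_1\}}\dxi\phi\,d\mu_U .
\end{multline}
Here $\phi(s,x,\xi)$ is continuous, of class $C^1$ on each closed time interval where $\sigma$ is constant, and $C^2$ in $x$.

Inequality (\ref{eq:kato}) gives, for $s\ge s_0$,
\begin{equation}
\label{eq:L1}
\|(U-\hat U)(s)\|\le\|(U-\hat U)(s_0)\|+\int_{s_0}^s\|g-\hat g\| .
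\end{equation}
It also gives the \emph{comparison principle}: if $U(s_0)\le\hat U(s_0)$, and $g\le\hat g$ wherever $U\ge\hat U$, then $U\le\hat U$ afterwards. A Picard iteration on the source shows that (\ref{eq:bfn}) is well posed. By comparison, the iterates are bounded by $R$, and the one-step map $\Phi:u_n(0)\mapsto u_{n+1}(0)$ preserves order. For two nudged solutions with data $Y$ and $\hat Y$, (\ref{eq:kato}) yields
\begin{equation}
\label{eq:L1n}
\|(U-\hat U)(s)\|+\int_{s_0}^s\|k(U-\hat U)\|\le\|(U-\hat U)(s_0)\|+\int_{s_0}^s\|k(Y-\hat Y)\| .
\end{equation}
The choice $\phi=\xi$ in (\ref{eq:kin}) is the energy balance
\begin{equation}
\label{eq:energy}
\Big[\tfrac12\|U\|_{L^2}^2\Big]_{s_0}^{s_1}+\mu_U(\{s_0<s<s_1\})=\int_{s_0}^{s_1}\!\!\int_\Omega gU .
\end{equation}

If $z$ is shock-free, (\ref{eq:energy}) shows that $\mu_z=0$. This has two consequences. First, the set $\{(x,\xi):\xi<z(t,x)\}$ is, up to a null set, the image of $\{\xi<z(0,x)\}$ under $(x,\xi)\mapsto(x+ta(\xi),\xi)$. Second, all entropy inequalities are equalities, so that $z(\tau(s))$ is an entropy solution of (\ref{eq:U}) with $\nu=0$ and $g=0$.

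\subsection{Proof of theorem \ref{thm:conv}}

Let $\mathcal S$ be the set of shock-free solutions equal to $y$ a.e.\ on $\{K>0\}$. For $v\in\mathcal S$, the function $v(\tau(s))$ solves the same nudged equation as $U$. By (\ref{eq:L1n}),
\begin{equation}
\label{eq:fejer}
s\mapsto\|U(s)-v(\tau(s))\|\quad\text{is nonincreasing for every } v\in\mathcal S.
\end{equation}
As $\mathcal S$ is not empty, (\ref{eq:L1n}) also shows that $\int_0^\infty\|g\|\,ds<\infty$. The total nudging applied during the whole iteration is finite.

We apply (\ref{eq:L1}) to $U$ and to its translate by $h\in\RR^d$. For $s\ge s_0$,
$$
\|U(s,\cdot+h)-U(s)\|\le\|U(s_0,\cdot+h)-U(s_0)\|+2\int_{s_0}^\infty\|g\| .
$$
Taking first $s_0$ large and then $h$ small, we see from the Kolmogorov--Riesz theorem that the bounded sequence $u_n(0)=U(2nT)$ is relatively compact in $L^1$. Let $u_{n_j}(0)\to z_0$, and let $z$ be the entropy solution of the model issued from $z_0$. By (\ref{eq:L1}),
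$$
\|u_{n_j}-z\|_\CC\le\|u_{n_j}(0)-z_0\|+\int_{2n_jT}^\infty\|g\|\longrightarrow0 .
$$
Since $\int_0^T\|K(u_n-y)\|\,dt\to0$, we have $K(z-y)=0$ a.e.

By (\ref{eq:energy}), the bounded function $\|U(s)\|_{L^2}^2$ is the sum of a nonincreasing function and of a convergent one. It therefore has a limit at infinity. Evaluating it at $2n_jT$ and $2n_jT+T$ gives $\|z(0)\|_{L^2}=\|z(T)\|_{L^2}$. Hence $z\in\mathcal S$. We conclude by Fej\'er's classical argument: the function (\ref{eq:fejer}) with $v=z$ tends to zero along $2n_jT$, so it tends to zero. This proves the first point.

In the second point, sufficiency follows from the first. Conversely, suppose that $\tld u_n\to u_{obs}$ in $\CC$. The balance (\ref{eq:energy}) on the backward passes gives in the limit $\|u_{obs}(0)\|_{L^2}\le\|u_{obs}(T)\|_{L^2}$. The opposite inequality holds for every entropy solution, so $u_{obs}$ is shock-free. Finally, if $v\in\mathcal S$, the first guess $v(0)$ gives $u_n=\tld u_n=v$ for all $n$. Recovery from every guess thus forces $\mathcal S=\{u_{obs}\}$.

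\subsection{Proof of proposition \ref{prp:geom}}

From here to the end of section \ref{sec:rate} we write $v=u_{obs}$ and $v_0=v(0)$. Let $D_t$ be the set of $(x,\xi)$ such that $\xi$ lies between $z(t,x)$ and $v(t,x)$. Both solutions are shock-free, so $D_t$ is the image of $D_0$ under the measure-preserving map $(x,\xi)\mapsto(x+ta(\xi),\xi)$. For every $t$, therefore,
$$
0=\int_0^T\!\!\int_\Omega(K+K')|z-v|=\iint_{D_0}\chi=\iint_{D_t}\chi(x-ta(\xi),\xi)\,dx\,d\xi .
$$
The last integrand is nonnegative and l.s.c. If it is positive at $\xi=v(t,x)$, it is positive for nearby $\xi$. Hence $z(t,x)=v(t,x)$ for almost every such $x$. The case $t=0$ is the first point.

Now let $v$ be Lipschitz. Then $\psi(t,x)=x+ta(v_0(x))$ is the flow of the Lipschitz field $a(v)$, and $\psi(t,\cdot)$ is bi-Lipschitz, uniformly in $t$. If the open set $O=\{\chi_{obs}>0\}$ is dense, then $z(t)=v(t)$ a.e.\ on the dense open set $\psi(t,O)$. For a genuinely nonlinear flux, Silvestre \cite[Theorem 1.2]{Sil} proved that a bounded entropy solution is continuous at each interior point $P$ of space-time where $r^{-d}\mu(B_r(P)\times\RR)\to0$. As $\mu_z=0$, $z$ is continuous for $0<t<T$, and so $z=v$.

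If $O$ is not dense, $\chi_{obs}$ vanishes on a ball $B$. Add to $v_0$ a nonzero function supported in $B$ and small in $C^1$. The new map $\psi(t,\cdot)$ is close to the old one in Lipschitz norm, so it is still a bi-Lipschitz homeomorphism, and it is unchanged outside $B$. It defines a Lipschitz solution that differs from $v$ only in the tube $\{(t,\psi(t,x)):x\in B\}$, where $K=0$ a.e. The second point of theorem \ref{thm:conv} ends the proof.

\section{Conservation laws with viscosity, noise or shocks}
\label{sec:visc}

\subsection{A corrector along the characteristics}
\label{sec:corr}

Fix $0<m_*<\min_\Gamma\chi$. We first choose a smooth gain $0\le K_*\le K$ whose accumulated gain $\chi_*$, defined as in (\ref{eq:chi}), satisfies $\chi_*>m_*$ on $\Gamma$. Being l.s.c., $K$ is the increasing limit of continuous gains $K_j\ge0$. The corresponding open sets $\{\chi_j>m_*\}$ increase and cover $\Gamma$, so one of them contains $\Gamma$. For this $j$ and a small $\eta>0$, a fine enough mollification of $(K_j-\eta)_+$ is a suitable $K_*$. By continuity there is $r\in(0,R)$ such that
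\begin{equation}
\label{eq:layer}
\chi_*(x,\xi')\ge m_*\quad\text{whenever }(x,\xi)\in\Gamma\text{ and }|\xi'-\xi|\le r .
\end{equation}
Let $k_*\le k$ be obtained from $K_*$ as $k$ is from $K$. For $0\le s\le 2T$, define
$$
p(s,x,\xi)=\int_0^sk_*\big(s',\,x+(\tau(s')-\tau(s))a(\xi)\big)\,ds'\ \ge0 .
$$
This function is admissible in (\ref{eq:kin}). Since the backward pass retraces the lines of the forward pass,
\begin{equation}
\label{eq:p}
\ds p+\sigma a(\xi)\cdot\nabla p=k_*,\qquad p(0)=0,\qquad p(2T)=\chi_* .
\end{equation}

\subsection{Proof of theorem \ref{thm:exp}}

\emph{Estimates over one step.} The function $v^F$ solves $(F)$ with data $v^F$, and $v^B$ solves $(B)$ with data $v^B$. By (\ref{eq:L1n}),
\begin{align*}
\|u_n-v^F\|_\CC&\le\|u_n(0)-v_0\|+C(\delta+\varepsilon),\\
\|\tld u_n-v^B\|_\CC&\le\|u_n(T)-v(T)\|+C(\delta+\varepsilon).
\end{align*}
It follows that
\begin{equation}
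\label{eq:step}
E_n\le2\|u_n(0)-v_0\|+C(\delta+\varepsilon).
\end{equation}
Using (\ref{eq:L1}) instead, we bound the same two differences by $C(E_n+\varepsilon)$. Hence $\delta\le C(E_n+\varepsilon)$, which is the lower bound in (\ref{eq:main}).

Let $Z$ be the nudged solution on $[0,2T]$ with $Z(0)=v_0$. We apply (\ref{eq:step}) to it, and then (\ref{eq:energy}) to bound the total mass $|\mu_Z|$:
\begin{equation}
\label{eq:Z}
\|Z(2T)-v_0\|+\int_0^{2T}\|k(Z-Y)\|\,ds+|\mu_Z|\le C(\delta+\varepsilon).
\end{equation}

\emph{An entropy for the BFN step.} Let $B$ be the maximum of $|\dxi p|$ for $|\xi|\le R$. Set $\ell(\xi)=1+B(\xi+R)$ and $A=1+2BR$, so that $1\le\ell\le A$ on $[-R,R]$. The function $\phi=\ell+p$ satisfies
$$
\phi\ge1,\qquad0\le\dxi\phi\le2B .
$$
For a state $b$ with $|b|\le R$, we define
$$
L(b)=\iint_{\{v_0(x)<\xi<b(x)\}}\ell(\xi)\,dx\,d\xi ,
$$
so that $\|(b-v_0)_+\|\le L(b)\le A\|(b-v_0)_+\|$. By (\ref{eq:layer}), and because $b-v_0\le2R$,
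\begin{equation}
\label{eq:coer}
\iint_{\{v_0<\xi<b\}}\chi_*\ \ge\ m_*\int_\Omega\min\big(r,(b-v_0)_+\big)\ \ge\ c\,L(b),\qquad c=\frac{m_*r}{2RA}.
\end{equation}

Assume first that $b\ge v_0$, and let $U$ be the nudged solution with $U(0)=b$. Then $U\ge Z$, $U(2T)=\Phi(b)$, and $\|(U-Z)(s)\|\le L(b)$ by (\ref{eq:L1n}). We subtract the identities (\ref{eq:kin}) for $U$ and $Z$, and use (\ref{eq:p}):
\begin{align*}
\iint_{\{Z(2T)<\xi<\Phi(b)\}}(\ell+\chi_*)-L(b)
&=\int_0^{2T}\!\!\int_\Omega\big(k_*-k\,\phi(s,x,U)\big)(U-Z)-\int\dxi\phi\,d\mu_U\\
&\quad+\nu\int_0^{2T}\!\!\int_\Omega\int_Z^U\Delta p+\int\dxi\phi\,d\mu_Z\\
&\quad-\int_0^{2T}\!\!\int_\Omega k(Z-Y)\big(\phi(s,x,U)-\phi(s,x,Z)\big).
\end{align*}
The first two terms on the right are nonpositive. The third is at most $\frac c2L(b)$ if we choose $\nu_0$ such that $2T\nu_0\max|\Delta p|\le c/2$. The last two are at most $C(\delta+\varepsilon)$ by (\ref{eq:Z}). On the left, replacing $Z(2T)$ by $v_0$ costs $C(\delta+\varepsilon)$, again by (\ref{eq:Z}). With (\ref{eq:coer}) applied to $\Phi(b)$, we obtain
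\begin{equation}
\label{eq:contr}
(1+c)\,L(\Phi(b))\le(1+c/2)\,L(b)+C(\delta+\varepsilon).
\end{equation}
For a general $b$, we have $L(b)=L(\max(b,v_0))$ and $\Phi(b)\le\Phi(\max(b,v_0))$. Since $L$ is nondecreasing, (\ref{eq:contr}) remains true.

\emph{Iteration.} With $\theta=(1+c/2)/(1+c)$, inequality (\ref{eq:contr}) gives
$$
\|(u_n(0)-v_0)_+\|\le A\theta^n\|(u^0-v_0)_+\|+C(\delta+\varepsilon).
$$
The functions $-u_n$ and $-\tld u_n$ are the BFN iterates for the flux $-f(-\,\cdot)$ and the data $-y$, and (\ref{eq:O}) is preserved by this change. The negative parts thus obey an estimate of the same form. Together with (\ref{eq:step}), this proves (\ref{eq:main}).

\subsection{Proof of proposition \ref{prp:delta}}

In the first case, $v(\tau(s))$ solves (\ref{eq:U}) with $g=(\sigma\nu_*-\nu)\Delta v$. We apply (\ref{eq:L1}) on $[0,T]$ and on $[T,2T]$, and note that $|\nu_*-\nu|+\nu_*+\nu=2\max(\nu,\nu_*)$.

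In the second case $v^F=v$. As $\|v^B(0)\|_{L^2}\le\|v(T)\|_{L^2}$,
$$
\|v_0\|_{L^2}^2-\|v(T)\|_{L^2}^2\le\int_\Omega\big(v_0^2-v^B(0)^2\big)\le2R\delta .
$$
For the upper bound, we recall that for a BV solution and a constant $\xi$, the measure
$$
\dt|v-\xi|+\dv\big[\sgn(v-\xi)(f(v)-f(\xi))\big]
$$
is concentrated on $J$ \cite{Vol}. At a point of $J$ with unit normal $(n_t,n_x)$ and traces $v^l,v^r$, set $F(w)=n_tw+n_x\cdot f(w)$. The Rankine--Hugoniot relation is $F(v^l)=F(v^r)$. The density of the measure therefore vanishes unless $\xi$ lies between the traces, and its absolute value is then $2|F(\xi)-F(v^l)|\le\frac14\max|f''|\,[v]^2$.

In reversed time, $v$ thus satisfies Kru\v zkov's inequalities up to the measure $\frac14\max|f''|\,[v]^2\,\mathcal H^d|_J$, which does not depend on $\xi$. The doubling of variables with a measure remainder \cite{BP} bounds $\|v^B-v\|_\CC$ by the total mass of this measure.

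\section{Rate of convergence}
\label{sec:rate}

We now prove theorem \ref{thm:rate}. Set $V(s)=v(\tau(s))$ and $W=U-V$. Changing $f$ outside $[-R,R]$ does not affect the iterates, so we may assume that $f''$ is bounded. Let $M=\sup|f''|\,\|\nabla v\|_\infty$. For $\eta>0$, the Lipschitz function $V+\eta e^{M(s-s_0)}$ solves (\ref{eq:U}) with a nonnegative source, whereas $-kW\le0$ where $U$ lies above it. The comparison principle and the symmetric argument give
\begin{equation}
\label{eq:Linf}
\|W(s)\|_\infty\le e^{M(s-s_0)}\|W(s_0)\|_\infty\qquad(s\ge s_0).
\end{equation}

\subsection{Lower bound}

The inequality $r_n\le1$ follows from (\ref{eq:fejer}). Fix $n$ and a set $S\subset\Omega$ of positive measure, and take $u^0=v_0+\eta\one_S$ with $\eta>0$ small. Then $0\le W\le\eta e^{Ms}$, and $f(U)-f(V)=a(V)W+O(\eta^2)$ on $[0,2nT]$. Any weak-$*$ limit $\omega$ of $W/\eta$ as $\eta\to0$ thus solves
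$$
\ds\omega+\sigma\dv(a(V)\omega)=-k\omega,\qquad\omega(0)=\one_S .
$$
The field $a(V)$ is Lipschitz, so $\omega$ is given by the method of characteristics: the mass issued from $x$ is multiplied by $e^{-\chi_{obs}(x)}$ at each step. Consequently
$$
\frac{\|W(2nT)\|}{\eta}=|S|-\int_0^{2nT}\!\!\int_\Omega k\frac W\eta\ \longrightarrow\ |S|-\int_0^{2nT}\!\!\int_\Omega k\omega=\int_Se^{-n\chi_{obs}} .
$$
Hence $r_n$ is at least the mean of $e^{-n\chi_{obs}}$ over $S$. As $S$ is arbitrary, the first point follows.

\subsection{Upper bound}

We use \cite[Theorem 6.1]{Sil}: for a genuinely nonlinear flux, a nonnegative bounded entropy subsolution $w$ in a space-time ball $2B$ satisfies $\|w\|_{L^\infty(B)}\le C\|w\|_{L^1(2B)}^\beta$. The constants $C$ and $\beta>0$ depend only on the flux, the radius and a bound on $w$.

Let $\bar u_n$ be the entropy solution of the model issued from $\max(u_n(0),v_0)$. By comparison, $\bar u_n\ge v$ and then $\bar u_n\ge u_n$. By (\ref{eq:L1}) and theorem \ref{thm:exp}, $\|\bar u_n-v\|_\CC\le C\theta^n$, uniformly for $|u^0|\le R$. Cover $[T/3,2T/3]\times\Omega$ by finitely many balls $B$ of radius $\varrho<T/6$, and set $c_B=\max_{2B}v$. The function $(\bar u_n-c_B)_+$ is an entropy subsolution for the flux $f(c_B+\cdot)$, and is at most $\bar u_n-v$ on $2B$. It therefore tends to zero uniformly on $B$.

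Thus $u_n-v\le C\varrho+o(1)$ on $[T/3,2T/3]\times\Omega$, with $C$ independent of $\varrho$. The bound from below is symmetric, and $\varrho$ is arbitrary. By (\ref{eq:Linf}), there are numbers $\eta_n\to0$, independent of $u^0$, such that $|W|\le\eta_n$ for $s\in[2nT,(2n+2)T]$. This is the uniform convergence.

Now fix $0<m_*<m$, and construct $p$ as in section \ref{sec:corr}, with $\Gamma$ the graph of $v_0$. The weight $\varphi(s,x)=\exp p(s,x,V(s,x))$ is Lipschitz. Since $V$ is constant along its characteristics,
$$
\ds\varphi+\sigma a(V)\cdot\nabla\varphi=k_*\varphi\le k\varphi,\qquad\varphi(0)=1,\qquad\varphi(2T)\ge e^{m_*}.
$$
By (\ref{eq:kato}), $\ds|W|+\sigma\dv\big(a(V)|W|+Q\big)\le-k|W|$ with $|Q|\le CW^2$. We test this inequality against $\varphi(s-2nT)$ on the $n$-th step, and use (\ref{eq:fejer}):
$$
e^{m_*}\|W((2n+2)T)\|\le(1+C\eta_n)\,\|W(2nT)\| .
$$
Hence $\limsup r_n^{1/n}\le e^{-m_*}$, and we let $m_*$ tend to $m$.

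\section{Isentropic gas dynamics}
\label{sec:gas}

This section contains the proof of theorem \ref{thm:gas}. Here $R$ bounds the speeds of $\bu_{obs}$ and of the first guess.

\subsection{Entropy solutions of the nudged system}

Following \cite{LPTb}, we represent a state by $h(\xi)=\one_{[w_-,w_+]}(\xi)$, where $w_\pm=q/\rho\pm\rho$, and by $h=0$ in vacuum. Then
$$
\tfrac12\int(1,\xi,\xi^2)\,h\,d\xi=(\rho,\ q,\ q^2/\rho+\rho^3/3).
$$
More generally, if $0\le h\le1$ has bounded support, let $\Pi h$ be the indicator of the interval with the same moments of orders $0$ and $1$. For every convex function $S$,
\begin{equation}
\label{eq:min}
\int S\,\Pi h\,d\xi\le\int S\,h\,d\xi ,
\end{equation}
and equality for $S=\xi^2$ implies $h=\Pi h$. Indeed, after subtraction of an affine function, $S$ vanishes at the ends of the interval, and then $S\,(h-\Pi h)\ge0$ pointwise.

An \emph{entropy solution} of $(F)$ is a function $\bu$, weakly continuous in time and with bounded speeds, such that
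\begin{equation}
\label{eq:gasent}
\Big[\iint\phi\,h\,dx\,d\xi\Big]_0^t\le\int_0^t\!\!\iint\big((\dt\phi+\xi\dx\phi)\,h-K\phi\,(h-h_{obs})\big)
\end{equation}
for all $t\in[0,T]$ and all $C^1$ functions $\phi(t,x,\xi)$ that are convex in $\xi$. For $(B)$, time is reversed. Functions $\phi$ affine in $\xi$ give the weak form of (\ref{eq:gas}). The others give the usual entropy inequalities, in which the source term has been bounded by convexity. The choice $\phi=(|\xi|-R)_+^2$ shows that $h$ stays supported in $|\xi|\le R$, so convexity of $\phi$ is only needed there.

Existence follows from a variant of the transport-collapse scheme of \cite{BC}. Given $\eta>0$, solve the linear equation $\dt h+\xi\dx h=-K(h-h_{obs})$, and replace $h$ by $\Pi h$ each time the continuous quantity $G(t)=\iint\xi^2(h-\Pi h)$ reaches $\eta$. Both operations preserve $0\le h\le1$ and the support $|\xi|\le R$. The energy $\iint\xi^2h$ loses $\eta$ at each replacement, and varies at a bounded rate in between. There are thus finitely many replacements, and their total loss is bounded independently of $\eta$.

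By (\ref{eq:min}), the resulting function $h^\eta$ satisfies (\ref{eq:gasent}), and
$$
\dt h^\eta+\xi\dx h^\eta=-K(h^\eta-h_{obs})-\dxi^2\mu^\eta
$$
with nonnegative measures $\mu^\eta$ of bounded mass. For such a bounded family, the averaging lemma states that the moments in $\xi$ are relatively compact in $L^1_{t,x}$ \cite{LPTb,Per}. Along a subsequence, $h^\eta\rightharpoonup h$ and $(\rho^\eta,q^\eta)$ converges strongly. By the weak form of the equations, $(\rho^\eta,q^\eta)$ also converges weakly at every time to a weakly continuous limit. As $G\le\eta$, we get $h=\Pi h$ a.e. Finally, (\ref{eq:gasent}) passes to the limit, where at time $t$ we apply (\ref{eq:min}) to a weak limit of $h^\eta(t)$. This proves the first point. Uniqueness is neither claimed nor needed.

\subsection{An entropy adapted to the true solution}

The speeds $v_\pm$ are $C^2$ solutions of Burgers' equation. Hence $\dt h_{obs}+\xi\dx h_{obs}=0$, and $1+t\,\dx v_\pm(0,x)\ge c_0>0$ on $[0,T]\times\Omega$. Set $\alpha=\xi-v_+(0,x)$ and $\beta=v_-(0,x)-\xi$. For $\lambda\ge1$, define
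$$
\varphi_0(x,\xi)=(e^{\lambda\alpha}-1)(1-e^{\lambda\beta}),\qquad\varphi(s,x,\xi)=\varphi_0(x-\tau(s)\xi,\xi).
$$
Then $\ds\varphi+\sigma\xi\dx\varphi=0$, and $\varphi$ vanishes at $\xi=v_\pm(\tau(s),x)$.

We claim that $\varphi$ is strictly convex in $\xi$ for large $\lambda$. With $t=\tau(s)$ and $D=\dxi-t\dx$, we have $\dxi^2\varphi=(D^2\varphi_0)(x-t\xi,\xi)$, and $|D\alpha|,|D\beta|\ge c_0$. Let $\rho_*=\min\rho_{obs}>0$. Since $\alpha+\beta\le-2\rho_*$, we have $e^{\lambda(\alpha+\beta)}\le e^{-\lambda\rho_*}(e^{\lambda\alpha}+e^{\lambda\beta})$. Expanding $\varphi_0=e^{\lambda\alpha}+e^{\lambda\beta}-1-e^{\lambda(\alpha+\beta)}$, we find
$$
D^2\varphi_0\ge\big(c_0^2\lambda^2-C\lambda-C\lambda^2e^{-\lambda\rho_*}\big)(e^{\lambda\alpha}+e^{\lambda\beta}),
$$
which proves the claim. We fix such a $\lambda$.

For $|\xi|\le R$, the ratio of $\varphi$ to $(\xi-v_-)(\xi-v_+)$ then lies between two positive constants. Let $H(s)=h(s)-h_{obs}(\tau(s))$, where $h$ represents the iterates in the time $s$. We have $H\le0$ between $v_-$ and $v_+$, and $H\ge0$ elsewhere. Hence $\varphi H\ge0$ pointwise.

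Moreover, $|\varphi|$ is bounded below by a multiple of the distance from $\xi$ to $\{v_-,v_+\}$, and $|H|$ is an indicator function. At least half of a set of measure $l$ lies at distance $l/8$ or more from two given points. Therefore
\begin{equation}
\label{eq:L2}
\mathcal E(s):=\iint\varphi H\,dx\,d\xi\ \ge\ C^{-1}\int_\Omega\Big(\int|H|\,d\xi\Big)^2dx\ \ge\ C^{-2}\|\bu-\bu_{obs}\|_{L^2}^2 .
\end{equation}

\subsection{Decrease over one step}

By periodicity it is enough to study the step $0\le s\le2T$. We add (\ref{eq:gasent}) over the two passes and subtract the equation of $h_{obs}$:
\begin{equation}
\label{eq:H}
\Big[\iint\phi H\Big]_0^s\le\int_0^s\!\!\iint(\ds\phi+\sigma\xi\dx\phi-k\phi)\,H .
\end{equation}
The choice $\phi=\varphi$ gives $\mathcal E(s)\le\mathcal E(0)$.

Construct $p$ as in section \ref{sec:corr}, with $\Gamma$ the union of the graphs of $v_\pm(0)$, and with $r\le\rho_*$. For $A\ge1$ large enough, $\phi=(A+p)\varphi$ is convex on $|\xi|\le R$. The integrand in (\ref{eq:H}) is then $(k_*-k(A+p))\,\varphi H\le0$, so
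\begin{equation}
\label{eq:gasstep}
A\,\mathcal E(2T)+\iint\chi_*\,\varphi_0H(2T)\,dx\,d\xi\le A\,\mathcal E(0).
\end{equation}

Fix $x$, take $s=2T$, and consider the four intervals $(v_\pm-r,v_\pm)$ and $(v_\pm,v_\pm+r)$, reducing $r$ or enlarging $R$ beforehand so that they lie in $[-R,R]$. On these intervals $\chi_*\ge m_*$. There are two cases.
\begin{itemize}
\item If $|H|=1$ on the whole of one of them, then $\int\chi_*\varphi_0H\,d\xi$ is bounded below by a positive constant, while $\int\varphi_0H\,d\xi$ is bounded above.
\item Otherwise $[w_-,w_+]$ meets both inner intervals and contains neither outer one. Then $|w_\pm-v_\pm|\le r$, and $\chi_*\ge m_*$ on the support of $H$.
\end{itemize}
In both cases $\int\chi_*\varphi_0H\,d\xi\ge c\int\varphi_0H\,d\xi$, with $c>0$ independent of $x$ and of the iterate. Inequality (\ref{eq:gasstep}) now gives $\mathcal E(2T)\le\frac{A}{A+c}\,\mathcal E(0)$. We iterate, and the second point of theorem \ref{thm:gas} follows from (\ref{eq:L2}).

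\section{Conclusion}
\label{sec:concl}

For periodic scalar conservation laws, the success of BFN is a property of the true solution and of the observed set alone. The algorithm recovers the true trajectory from every bounded first guess exactly when this trajectory is shock-free and is the only shock-free solution that fits the data. The size of the gain only affects the speed. For Burgers' equation with a Lipschitz true solution and a continuous gain, the worst-case rate is that of linear transport along the true characteristics.

Under the observability condition, the limiting error made with exact data is comparable to the reversibility defect $\delta$. For a smooth true solution, the diffusive algorithm is accurate to first order in the viscosities, with a rate independent of them. True shocks prevent exact recovery, but weak shocks cause a small error. Our lower bound concerns the forward and backward trajectories, and we do not claim it for the initial state alone.

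Three questions are left open. We do not know whether the rate $e^{-m}$ holds for every degenerate flux. Our proof for systems uses the free transport structure of the case $\gamma=3$, and does not cover the shallow water equations. Finally, recovering exactly a trajectory that contains shocks would require a different backward pass.

\end{document}
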